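# Simplex Component Analysis with Random Vertices: Identifiability from Arbitrarily Mixed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for recovering the vertices of a simplex need the latent mixing weights either to reach the boundary of the simplex or to follow a prescribed type of distribution. This study shows that neither is needed when the vertices vary randomly from one data point to the next, as they do in hyperspectral unmixing.

For Gaussian vertices with generic covariances in sufficiently many dimensions, we prove that the vertex distributions, the noise covariance and the latent distribution are all identifiable. This holds for every latent distribution not supported on a quadric, however small its support. Under a rank assumption, we find the exact condition for identifiability from highly mixed data.

We also give two polynomial-time estimators whose error from $T$ data points is of order $T^{-1/2}$ at any noise level. One handles Gaussian vertices with general correlations. The other handles arbitrary vertex and noise distributions with three independent groups of coordinates. With fixed vertices, no estimator attains any polynomial minimax rate, even when the data fill the simplex.

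## 1 Introduction

Suppose that each data point is a noisy convex combination of $N$ unknown vertices, and that all the combinations lie deep inside the simplex. Can the vertices be found? If they are the same for all data points, they cannot, because many simplices explain the data equally well. We show that the answer changes when the vertices fluctuate between data points.

### 1.1 Background and State of the Art

There are two established routes to identifiability. Convex geometry needs data at the vertices [2], or data that are sufficiently scattered towards the boundary [3, 4]. Its noise analyses, including the recent one in [5], treat small bounded perturbations, and their error bounds do not vanish as the data size grows.

The probabilistic route prescribes the latent distribution. Wu, Ma, Li, So and Sidiropoulos [1] proved that their PRISM model, which has uniform weights and Gaussian noise, is identifiable at every noise level. Convergence rates are available for uniform or Dirichlet weights [6–8]. Remark 1 of [1] contrasts the two routes: the second removes the effect of noise as the data size grows, but it relies on a statistical model for the weights. Neither route covers highly mixed data with an unknown latent distribution.

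A separate literature deals with *endmember variability*, the fact that a material's spectrum changes between pixels [9]. It models the vertices as Gaussian [10, 11], Beta [12] or Gaussian-mixture [13] random vectors. The Gaussian version is called the normal compositional model. Variability is generally regarded as an additional source of ill-posedness. The unsupervised method of [13] assumes regions of pure pixels, and the extension of PRISM in [14] assumes uniform weights and patchwise constant vertices. A recent study of random mixtures [15] requires the pure components to have positive density under the data distribution. We know of no identifiability theorem for these models that leaves the latent distribution free and allows highly mixed data.

### 1.2 Contributions of the Present Study

*1) Identifiability:* Under a generic rank assumption, the normal compositional model is identifiable if no two vertex covariances are proportional and together they span at least three dimensions. For highly mixed data this condition is also necessary (Theorem 1). Identifiability extends to Gaussian-mixture vertices (Corollary 1).

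*2) Estimation:* We construct spectral estimators with error of order $T^{-1/2}$ that need no initialization, regularization parameter or knowledge of the noise (Theorems 2 and 3). The second makes no parametric assumption and has polynomial sample complexity.

*3) Separation from fixed vertices:* Without variability, the minimax error is at least of order $(\log T)^{-2}$, even for nearly uniform weights (Proposition 3).

### 1.3 Comparison with Related Studies and Organization

Changing variances are known to identify linear source separation models [16]. Here the variance is an unobserved function of dependent weights, and each value of it yields only one observation. Gaussian mixtures over both mean and covariance are unidentifiable in general [17]; see [18] for positive results under structural conditions. Our main technical step is an identifiability theorem for such mixtures with a nonparametric mixing distribution.

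Several tools are borrowed. Quadratic forms of high rank are known to behave like independent variables [19]. Our algorithms use simultaneous diagonalization [20], three conditionally independent views [21], and the Stein vectors of non-Gaussian component analysis [22]. Learning the span of selected covariance columns follows an idea in [23]. The lower bound is a standard moment-matching argument, as in [24].

Sections 2 and 3 give the preliminaries and the model. Section 4 treats identifiability, Section 5 treats estimation, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notations

The unit simplex is $\Delta=\{s\in\mathbb R^N_+:\mathbf 1^\top s=1\}$, with $N\ge2$. The space $\mathbb S^n$ of real symmetric matrices carries the Frobenius norm. We write $e_i$ for a unit vector, $\dagger$ for the pseudo-inverse, and $\operatorname{aff}(A)$ for the affine hull of the columns of $A$. For a vector $x$, set $\tilde x=(1,x)$. The estimation error is
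$$\operatorname{err}(\hat A,A)=\min_\Pi\|\hat A-A\Pi\|_F,$$
where $\Pi$ ranges over permutation matrices.

### 2.2 Minimum Rank

For a family of symmetric matrices, $\operatorname{mr}$ denotes the least rank of a nonzero matrix in its complex linear span. It is $\infty$ if the span is zero. Restricting a quadratic form to a subspace of codimension $d$ lowers its rank by at most $2d$.

**Fact 1.** *If $M\ge r+N-1$, almost every $N$-tuple of positive definite $M\times M$ matrices is linearly independent and has $\operatorname{mr}\ge r$. The same holds for diagonal tuples.*

To see this, note that the tuples admitting a nontrivial combination of rank less than $r$ form an algebraic set, since the coefficients range over a projective space. This set is proper. If the diagonals of $N$ diagonal matrices form a Vandermonde matrix with distinct nodes, every nontrivial combination has rank at least $M-N+1$.

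### 2.3 Two Standard Results

**Fact 2 (Laplace transforms).** *A compactly supported finite signed measure is determined by its Laplace transform on any nonempty open set. In particular, if $\tau$ is bounded, $f$ is integrable, and $\mathbb E[fe^{\lambda^\top\tau}]=0$ on an open set of $\lambda$, then $\mathbb E[f\mid\tau]=0$.*

**Fact 3 ([25, Chapters 17–18, especially Theorem 18.15]).** *Let homogeneous polynomials $f_1,\dots,f_p$ have a common zero set $\mathcal X\subset\mathbb C^n$ of codimension $p$. In every polynomial relation $\sum_a g_af_a=0$, each $g_a$ belongs to the ideal $(f_1,\dots,f_p)$. If their Jacobian also has rank $p$ outside a subset of codimension at least two in $\mathcal X$, this ideal is prime.*

## 3 Formulation

The data $y_1,\dots,y_T\in\mathbb R^M$ are independent copies of
$$y=\sum_{i=1}^N s_iz_i+v, \tag{1}$$
where $s,z_1,\dots,z_N,v$ are independent. The weight vector $s$ has an unknown distribution $\rho$ on $\Delta$. The random vertex $z_i$ has mean $a_i$ and covariance $\Sigma_i$. The noise $v$ has mean zero and covariance $\Sigma_0$. With $A=[a_1,\dots,a_N]$,
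$$\mathbb E[y\mid s]=As,\qquad \operatorname{Cov}(y\mid s)=C(s):=\Sigma_0+\sum_{i=1}^Ns_i^2\Sigma_i. \tag{2}$$
PRISM is the case of fixed vertices, uniform $\rho$ and white Gaussian noise.

**Assumption 1.** The columns of $A$ are affinely independent.

**Assumption 2.** The distribution $\rho$ is not supported on a quadric, that is,
$$\gamma(\rho):=\min_{F\in\mathbb S^N,\ \|F\|_F=1}\mathbb E[(s^\top Fs)^2]>0.$$

**Assumption 3.** The vertices and the noise are Gaussian, and $\operatorname{mr}(\Sigma_1,\dots,\Sigma_N)\ge6N$.

On the hyperplane $\mathbf 1^\top s=1$, every polynomial of degree at most two is uniquely a quadratic form $s^\top Fs$. Assumption 2 therefore says that no nonzero such polynomial vanishes almost surely. It holds for any density, however concentrated, and for distributions with $N(N+1)/2$ generic atoms. We will also use that $1,s_1^2,\dots,s_N^2$ are linearly independent on this hyperplane, since only $1=(\mathbf 1^\top s)^2$ has cross terms.

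By Fact 1, the rank condition holds generically when $M\ge7N$. It places no lower bound on the size of the variability.

We call $\theta=(A,\Sigma_0,\dots,\Sigma_N,\rho)$ *admissible* if Assumptions 1–3 hold. It is *identifiable* if every admissible $N$-vertex model with the same distribution of $y$ is a relabeling of $\theta$. We call $\rho$ *highly mixed* if its support does not meet the boundary of $\Delta$.

## 4 Identifiability

### 4.1 The Identifiability Result

Consider two conditions on the vertex covariances.

- **(C1)** The matrices $\Sigma_1,\dots,\Sigma_N$ are pairwise linearly independent.
- **(C2)** Their span has dimension at least three.

**Theorem 1.** *Let $\theta$ be admissible.*

*(a) If (C1) and (C2) hold, then $\theta$ is identifiable.*

*(b) If $\Sigma_0$ is known, then (C1) suffices.*

*(c) If $\rho$ is highly mixed and $\Sigma_0\succ0$, the conditions in (a) and (b) are also necessary.*

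*(d) If $N\ge3$ and $\Sigma_1,\dots,\Sigma_N$ are linearly independent, then every Gaussian model (1) with at most $N$ vertices and the same distribution of $y$ is a relabeling of $\theta$. The competing model need not be admissible.*

Thus, for $N\ge3$ and $M\ge7N$, almost every choice of Gaussian vertices is identifiable simultaneously for all latent distributions satisfying Assumption 2 and all noise covariances. Part (d) also identifies $N$ as the smallest model order that fits the data. Fixed vertices and isotropic variability both violate (C1).

**Remark 1.** Under (d), with positive definite noise covariances, the Kullback–Leibler inequality shows that the expected log-likelihood is maximized exactly at the relabelings of $\theta$. This is the conclusion of [1, Theorem 1], but the maximization now includes the latent distribution and every covariance.

### 4.2 An Outline of the Proof

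A change of barycentric coordinates, $(A,s)\mapsto(AR^{-1},Rs)$, preserves the conditional mean. This is the ambiguity in [1, Fact 3]. The conditional covariance, however, has no cross terms $s_is_j$, and this property singles out one coordinate system.

**Lemma 1.** *Let $A,A'$ be affinely independent with a common affine hull $H$ and barycentric coordinates $s(x),s'(x)$. Suppose*
$$\Sigma_0+\sum_i s_i(x)^2\Sigma_i=\Sigma_0'+\sum_j s_j'(x)^2\Sigma_j'\qquad(x\in H). \tag{3}$$
*Assume (C1), and either (C2) or $\Sigma_0=\Sigma_0'$. Then, after relabeling, $A=A'$ and $\Sigma_i=\Sigma_i'$ for $0\le i\le N$.*

*Proof.* Fix $j$ and put $c=s(a_j')$. We show that the points $c_1\Sigma_1,\dots,c_N\Sigma_N$ lie on a line through the origin.

Suppose (C2) holds. Differentiating (3) at $a_j'$ in the direction $a_k-a_l$ gives
$$c_k\Sigma_k-c_l\Sigma_l\in\mathbb R\Sigma_j'.$$
The points are therefore collinear. If every $c_i$ were nonzero, the $\Sigma_i$ would span at most two dimensions. Hence some $c_i$ is zero, and the line contains the origin.

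Suppose instead that $\Sigma_0=\Sigma_0'$. Then (3) is an identity between homogeneous quadratic forms in $s$. Evaluating their bilinear forms at the pair $(a_j',a_i)$ gives $c_i\Sigma_i\in\mathbb R\Sigma_j'$ for every $i$.

In both cases (C1) allows at most one nonzero $c_i$. Since $\mathbf 1^\top c=1$, the point $a_j'$ is a column of $A$. The covariances then agree because $1,s_1^2,\dots,s_N^2$ are linearly independent. ∎

The difficulty is that $s$ is hidden, so we do not observe the function $C(s)$. Spread in the conditional mean could be confused with conditional variance. The next result rules this out.

For a random pair $(m,C)$, let $U$ and $\mathcal S$ be the smallest linear spaces that almost surely contain $m-\mathbb Em$ and $C-\mathbb EC$, respectively. Put $p=\dim\mathcal S$. Primes denote the same objects for a second pair.

**Proposition 1.** *Let $(m,C)$ and $(m',C')$ be bounded random pairs, each consisting of a vector and a positive semidefinite matrix. Suppose*
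$$p'\le p,\qquad \operatorname{mr}(\mathcal S)\ge2p+1+2\dim(U+U').$$
*If the mixtures of $\mathcal N(m,C)$ and $\mathcal N(m',C')$ coincide, then the two pairs have the same distribution.*

In directions orthogonal to $U+U'$, only the covariance varies. The rank condition lets us recover its distribution from those directions and then condition on it. What remains is a bounded signal plus a single Gaussian vector, and that decomposition is unique. Appendices A–C give the formal proofs of Proposition 1 and Theorem 1.

### 4.3 Multimodal Vertices

Proposition 1 also applies to the model of [13].

**Corollary 1.** *Let $N\ge3$, let $\rho$ have a density on $\Delta$, and let the noise be Gaussian. Suppose each vertex is a finite Gaussian mixture with positive weights, with $K$ components over all vertices. Assume that the $K$ means are affinely independent and that the $K$ covariances are linearly independent with $\operatorname{mr}\ge6K$.*

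*Consider any model with $N$ Gaussian-mixture vertices, at most $K$ components, Gaussian noise and an arbitrary latent distribution. If it gives the same distribution of $y$, it is a relabeling of the true model.*

The proof is in Appendix D.

## 5 Estimation at the Parametric Rate

Except in Section 5.4, we assume $N\ge3$. Both estimators cost $T\cdot\operatorname{poly}(M)$ operations, counting exponentials and matrix decompositions as polynomial-cost primitives.

### 5.1 A Spectral Subroutine

Take a *probe* $x=V^\top y\in\mathbb R^k$, and define
$$B=\begin{bmatrix}\mathbf 1^\top\\V^\top A\end{bmatrix},\qquad \tilde\Sigma_i=\begin{bmatrix}0&0\\0&V^\top\Sigma_iV\end{bmatrix}.$$
By (2), $\mathbb E[\tilde x\tilde x^\top\mid s]=\mathcal G(ss^\top)$, where
$$\mathcal G(X)=BXB^\top+\sum_{i=1}^NX_{ii}\tilde\Sigma_i+(\mathbf 1^\top X\mathbf 1)\tilde\Sigma_0. \tag{4}$$
If a statistic $h$ is conditionally independent of $x$ given $s$, then $\mathbb E[h\tilde x\tilde x^\top]=\mathcal G(\mathbb E[hss^\top])$. Enough such statistics reveal the range of $\mathcal G$, from which the following routine extracts $B$.

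**Algorithm 1.** Given $G_1,\dots,G_J\in\mathbb S^{k+1}$, write $G(c)=\sum_jc_jG_j$.

1. Let $Q$ contain the $N$ leading left singular vectors of $[G_1e_1,\dots,G_Je_1]$. Set $P=I-QQ^\top$ and $b=Q^\top e_1$.
2. Let $\mathcal K$ be the orthogonal complement of the $N+1$ leading right singular vectors of the map $c\mapsto(e_1^\top G(c)e_1,\ PG(c)P)$.
3. Consider the map $c\mapsto Q^\top G(c)Q$ from $\mathcal K$ to $\mathbb S^N$. Let $F_0,\dots,F_N$ be an orthonormal basis of the complement of its $N(N+1)/2-N-1$ leading left singular vectors.
4. Draw independent standard Gaussian vectors $g,g'\in\mathbb R^{k+1}$. Project $Q^\top g$ and $Q^\top g'$ onto $b^\perp$ to obtain $u$ and $u'$. Form $L=[F_0u,\dots,F_Nu]$ and $L'=[F_0u',\dots,F_Nu']$.
5. Scale each eigenvector $w$ of $(LL'^\dagger)^\top$ so that $b^\top w=1$. Output the vectors $Qw$.

**Proposition 2.** *Let $G_j=\mathcal G(X_j)$, and let $P$ project onto the orthogonal complement of the range of $B$. Suppose that $B$ has full column rank, the $X_j$ span $\mathbb S^N$, and $P\tilde\Sigma_1P,\dots,P\tilde\Sigma_NP$ are linearly independent. Then Algorithm 1 almost surely outputs the columns of $B$.*

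*Let $\kappa\ge2$ bound $k$, $J$, the norms of $B,\tilde\Sigma_i,X_j$, and the reciprocals of the least nonzero singular values of*
$$B,\qquad c\mapsto\sum_jc_jX_j,\qquad c\mapsto\sum_{i=1}^Nc_iP\tilde\Sigma_iP.$$
*There is an absolute constant $c_0$ such that, with probability at least $1-\eta$ over $g,g'$, input errors of size $\varepsilon\le(\eta/\kappa)^{c_0}$ cause an output error of at most $(\kappa/\eta)^{c_0}\varepsilon$.*

The proof is in Appendix E.

### 5.2 Gaussian Vertices with General Correlations

When all coordinates are correlated, no conditionally independent statistics are given. We learn suitable ones from the data. Let $\mu=\mathbb Ey$, $\Gamma=\operatorname{Cov}(y)$, and
$$\phi(\omega)=\mathbb E\big[(y-\mu-\Gamma\omega)e^{\omega^\top(y-\mu)}\big].$$

**Algorithm 2.** Put $k=2N-1$, $n=2N^2-1$ and $J=N(N+1)/2$. Replace all expectations, including $\mu$ and $\Gamma$, by sample averages.

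1. Draw independent standard Gaussian $V\in\mathbb R^{M\times k}$, $\zeta_1,\dots,\zeta_n\in\mathbb R^k$ and $\nu_1,\dots,\nu_J\in\mathbb R^M$.
2. Let $\omega_j$ be the projection of $\nu_j$ onto $\{\phi(V\zeta_1),\dots,\phi(V\zeta_n)\}^\perp$.
3. With $x=V^\top y$, $h_j=\cosh(\omega_j^\top(y-\mu))$ and $d_j=(0,V^\top\Gamma\omega_j)$, form
$$G_j=\mathbb E[h_j(\tilde x\tilde x^\top-d_jd_j^\top)].$$
4. Obtain $\hat B$ from Algorithm 1 and output
$$\hat A=\big[\mathbb E[h_1y],\dots,\mathbb E[h_Jy]\big]\big(\hat B^\dagger[G_1e_1,\dots,G_Je_1]\big)^\dagger.$$

**Theorem 2.** *Let $\theta$ be admissible. Suppose $\Sigma_1,\dots,\Sigma_N$ are linearly independent with $\operatorname{mr}\ge4N^2+2N$. For almost every choice of its random draws, Algorithm 2 satisfies*
$$\operatorname{err}(\hat A,A)=O_P(T^{-1/2}).$$
*This holds uniformly over a neighborhood of $\theta$, with the weak topology on $\rho$.*

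The proof is in Appendix F.

### 5.3 Arbitrary Vertex and Noise Distributions

Gaussianity can be replaced by independence between groups of coordinates.

**Assumption 4.** The coordinates are partitioned into three known groups with the following properties.

1. Each of $z_1,\dots,z_N,v$ has finite fourth moments, and its three blocks are independent.
2. Each block $A^{(\ell)}$ is affinely independent. Equivalently, the matrix $B_\ell$ obtained by placing $\mathbf 1^\top$ above it has full column rank.
3. For the probe $x=y^{(3)}$, the matrices $P\tilde\Sigma_1P,\dots,P\tilde\Sigma_NP$ are linearly independent.

This allows, for example, the entrywise Beta vertices of [12]. The estimator applies Algorithm 1 to sample versions of
$$G_{ab}=\mathbb E\big[\tilde y^{(1)}_a\tilde y^{(2)}_b\,\tilde y^{(3)}\tilde y^{(3)\top}\big]$$
to estimate $B_3$. With $R_{\ell\ell'}=\mathbb E[\tilde y^{(\ell)}\tilde y^{(\ell')\top}]$, it then uses the sample versions of
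$$B_1=R_{12}(B_3^\dagger R_{32})^\dagger,\qquad B_2=R_{21}(B_3^\dagger R_{31})^\dagger. \tag{5}$$

**Theorem 3.** *Suppose Assumptions 2 and 4 hold. Let $\kappa\ge2$ bound $M$, $1/\gamma(\rho)$, the fourth moments of the entries of $z_i$ and $v$, and the reciprocals of the least singular values of $B_1,B_2,B_3$ and $c\mapsto\sum_{i\ge1}c_iP\tilde\Sigma_iP$. There is an absolute constant $c_1$ such that, for $T\ge(\kappa/\eta)^{2c_1}$,*
$$\operatorname{err}(\hat A,A)\le\frac{(\kappa/\eta)^{c_1}}{\sqrt T}$$
*with probability at least $1-\eta$.*

The proof is in Appendix G.

**Remark 2.** Heavy mixing has only a polynomial cost. Replace $s$ by $(1-\delta)s_*+\delta s$ for a fixed $s_*\in\Delta$ and $0<\delta\le1$. The corresponding linear map has an inverse of norm at most $(1+\sqrt N)/\delta$. The new value of $\gamma$ is therefore at least $\gamma(\rho)\delta^4/(1+\sqrt N)^4$.

### 5.4 Can Fixed Vertices Be Estimated as Quickly?

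They cannot, even when the data fill the simplex and the noise is known.

**Proposition 3.** *Let the vertices be fixed and let $v\sim\mathcal N(0,\sigma^2I)$ with known $\sigma>0$. Fix an affinely independent $A$. There is $c>0$ such that, for all large $T$, every estimator has error at least $c(\log T)^{-2}$ with probability at least $1/3$ under some model of the following kind. Its vertex matrix is within $O((\log T)^{-2})$ of $A$, and its latent density is between $1/2$ and $3/2$ times the uniform density.*

The proof is in Appendix H.

## 6 Conclusion and Discussion

Three conclusions follow from this study.

1. Vertex variability can replace both the scattering assumption of convex geometry and the prescribed latent distribution of PRISM.
2. For admissible models with highly mixed data and nonsingular noise, (C1) and (C2) say exactly when it does so.
3. Variability permits polynomial-time estimation at the parametric rate. Fixed vertices permit at best a logarithmic minimax rate.

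The rank assumptions are sufficient conditions, and we do not claim they are optimal. They exclude purely low-rank variability, such as random scaling alone. Our algorithms need linearly independent covariances, and the constant in Theorem 2 is not quantified. We have not tested the estimators numerically.

## Appendix

### A. Quadratic Forms of High Rank

**Lemma 2.** *Let $S_1,\dots,S_p\in\mathbb S^n$ be linearly independent with $\operatorname{mr}\ge2p+1$, and put $q_a(\omega)=\omega^\top S_a\omega$.*

*(a) The gradients of $q_1,\dots,q_p$ are linearly independent at some real point.*

*(b) If $\sum_a\beta_aq_a=0$ with linear forms $\beta_a$, then all $\beta_a$ are zero.*

*(c) If $\sum_{a\le p}q_a^2=\sum_{b\le p'}(q_b')^2$ for real quadratic forms $q_b'$ and $p'\le p$, then $p'=p$ and $q'=Oq$ for an orthogonal matrix $O$.*

*Proof.* Let $\mathcal B\subset\mathbb C^n$ be the variety on which $S_1\omega,\dots,S_p\omega$ are dependent. It is the union of the kernels of $\sum_ac_aS_a$ over $[c]\in\mathbb P^{p-1}$. Hence
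$$\dim\mathcal B\le(p-1)+n-(2p+1)=n-p-2.$$
A proper variety cannot contain $\mathbb R^n$, which proves (a).

Every component of $\mathcal X=\{q=0\}$ has dimension at least $n-p$, so it contains points outside $\mathcal B$. The Jacobian has rank $p$ there, so the component has dimension exactly $n-p$. Moreover, $\mathcal X\cap\mathcal B$ has codimension at least two in $\mathcal X$. Fact 3 shows that the ideal $(q)$ is prime. It also gives (b), because this ideal contains no nonzero linear form.

For (c), differentiate the identity. On $\mathcal X'=\{q'=0\}$ we obtain $\sum_aq_a(\omega)S_a\omega=0$, so $\mathcal X'\subset\mathcal X\cup\mathcal B$. Any component of $\mathcal X'$ has dimension at least $n-p$. It must therefore equal the irreducible variety $\mathcal X$.

By the Nullstellensatz, each $q_b'$ lies in $(q)$. Comparing degrees and taking real parts gives $q'=Oq$ with $O\in\mathbb R^{p'\times p}$. By (a), the real image of $q$ has nonempty interior. Thus $\|Oq\|^2=\|q\|^2$ forces $O^\top O=I_p$ and $p'=p$. ∎

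We will use one consequence of (a). If forms $q$ on $\mathbb R^M$ satisfy (a) after restriction to a subspace $Z$, then
$$q(u+Z)\text{ has nonempty interior for every }u\in\mathbb R^M. \tag{6}$$
Indeed, the Jacobian along $Z$ at $u+\lambda\omega$, divided by $\lambda$, tends to the Jacobian at $\omega$ as $\lambda\to\infty$.

### B. Proof of Proposition 1

The mixtures have the same mean, so assume $\mathbb Em=\mathbb Em'=0$. Write
$$C=\bar C+\sum_{a=1}^p\tau_aS_a,\qquad\mathbb E\tau=0,\qquad\operatorname{Cov}(\tau)=I,$$
where the $S_a$ form a basis of $\mathcal S$. Put $q_a(\omega)=\omega^\top S_a\omega$, and use primes for the other pair. The common moment generating function is
$$\Psi(\omega)=e^{\omega^\top\bar C\omega/2}\,\mathbb E\,e^{\omega^\top m+\tau^\top q(\omega)/2}.$$
Let $Z=(U+U')^\perp$. The restrictions of the $q_a$ to $Z$ satisfy the hypothesis of Lemma 2. If $p=0$, only Step 3 below is needed, with $\omega=0$.

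*Step 1: the forms agree on $Z$.* For $\omega\in Z$,
$$\log\Psi(\omega)=\tfrac12\omega^\top\bar C\omega+\tfrac18\sum_aq_a(\omega)^2+O(\|\omega\|^6).$$
Comparing quartic terms and applying Lemma 2(c) gives $p'=p$. After an orthogonal change of $\tau'$ and the $S_a'$, we have $q'=q$ on $Z$.

*Step 2: the matrices act identically on $Z$.* For $\omega\in Z$, the odd part of the full gradient $\nabla\log\Psi(\omega)$ is
$$\frac{\mathbb E[C\omega\,e^{\tau^\top q(\omega)/2}]}{\mathbb E[e^{\tau^\top q(\omega)/2}]}=\bar C\omega+\tfrac12\sum_aq_a(\omega)S_a\omega+O(\|\omega\|^5).$$
Put $D_0=\bar C-\bar C'$ and $D_a=S_a-S_a'$. Comparing the two models gives $D_0\omega=0$ and $\sum_aq_a(\omega)D_a\omega=0$ on $Z$. Lemma 2(b), applied to each coordinate, yields $D_a\omega=0$ for all $a$ and all $\omega\in Z$.

*Step 3: conditioning on the covariance.* Define $D(t)=D_0+\sum_at_aD_a$. For $u\in\mathbb R^M$ and $\omega\in Z$, Step 2 and the two expressions for $\Psi(u+\omega)$ give
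$$\mathbb E\big[e^{u^\top m}e^{\tau^\top q(u+\omega)/2}\big]=\mathbb E\big[e^{u^\top m'-u^\top D(\tau')u/2}e^{\tau'^\top q(u+\omega)/2}\big].$$
Apply (6) and Fact 2. Taking $u=0$ shows that $\tau$ and $\tau'$ have the same distribution. For each $u$ and almost every $t$, we then obtain
$$\mathbb E[e^{u^\top m}\mid\tau=t]=e^{-u^\top D(t)u/2}\,\mathbb E[e^{u^\top m'}\mid\tau'=t]. \tag{7}$$
Outside one null set, (7) holds for all rational $u$, and hence for all $u$ by continuity.

Since $m$ and $m'$ are bounded, the logarithms of both conditional expectations are $O(\|u\|)$. This forces $D(t)=0$. Thus $C$ and $C'$ are the same function of their coordinates, and (7) shows that the conditional distributions of $m$ and $m'$ agree. ∎

### C. Proof of Theorem 1

*Sufficiency.* Apply Proposition 1 to $(As,C(s))$ and its counterpart in a competing model. By Assumption 2, $\mathcal S=\operatorname{span}(\Sigma_1,\dots,\Sigma_N)$. The required rank is at most
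$$2N+1+4(N-1)<6N.$$
In (a) and (b), both models are admissible, so we may apply the proposition with the model of larger $p$ in the first position. In (d), $p'\le N=p$ automatically. In every case the two pairs have the same distribution.

The support of $As$ affinely spans $\operatorname{aff}(A)$. Hence $A'$ has exactly $N$ affinely independent columns and the same affine hull. Identity (3) holds almost surely at $x=As$, and therefore everywhere by Assumption 2. Lemma 1 identifies $A$ and all the covariances. Taking barycentric coordinates of $As$ identifies $\rho$.

*Necessity.* We construct matrices $R_\varepsilon\ne I$ that tend to $I$ and satisfy $\mathbf 1^\top R_\varepsilon=\mathbf 1^\top$. For $s'=R_\varepsilon s$, we find positive semidefinite covariances with $C'(s')=C(s)$ and with the vertex covariances in the original span.

This suffices. Since $\rho$ is highly mixed, $s'\in\Delta$ almost surely for small $\varepsilon$. Then $A'=AR_\varepsilon^{-1}$ defines an admissible model with the same data distribution and different vertices. Quantities not mentioned below are unchanged.

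*Case 1: some covariance, say $\Sigma_1$, is zero.* For $j\ge2$, take $s_j'=(1-\varepsilon)s_j$ and $\Sigma_j'=\Sigma_j/(1-\varepsilon)^2$. Give the remaining weight to $s_1'$.

*Case 2: two covariances satisfy $\Sigma_2=c^2\Sigma_1\ne0$.* Let $O_\varepsilon$ be the planar rotation by $\varepsilon$. Put $f=O_\varepsilon(s_1,cs_2)^\top$ and $\beta=O_\varepsilon(1,1/c)^\top$. For $j=1,2$, take $s_j'=\beta_jf_j$ and $\Sigma_j'=\Sigma_1/\beta_j^2$. Rotations preserve inner products, so both $s_1+s_2$ and $s_1^2\Sigma_1+s_2^2\Sigma_2$ are preserved.

These two cases cover every failure of (C1), and neither changes $\Sigma_0$.

*Case 3: (C1) holds and the span has dimension two.* The cone generated by the $\Sigma_i$ is pointed. Label its extreme generators $\Sigma_1,\Sigma_2$, so that $\Sigma_i=\alpha_i\Sigma_1+\beta_i\Sigma_2$ with $\alpha_i,\beta_i\ge0$. Set
$$F_\varepsilon=\operatorname{Diag}(\alpha)+\varepsilon\mathbf 1\mathbf 1^\top,\qquad G=\operatorname{Diag}(\beta).$$
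Then
$$C(s)=\Sigma_0-\varepsilon\Sigma_1+(s^\top F_\varepsilon s)\Sigma_1+(s^\top Gs)\Sigma_2.$$
The matrix $F_0+G$ is positive definite, and the generalized eigenvalues $\alpha_i/(\alpha_i+\beta_i)$ are distinct by (C1). For small $\varepsilon>0$ there is therefore a simultaneous diagonalization
$$F_\varepsilon=R_\varepsilon^\top\operatorname{Diag}(\alpha')R_\varepsilon,\qquad G=R_\varepsilon^\top\operatorname{Diag}(\beta')R_\varepsilon,$$
with $\alpha',\beta'\ge0$ and $R_\varepsilon\to I$. Rescale the rows to obtain $\mathbf 1^\top R_\varepsilon=\mathbf 1^\top$. We have $R_\varepsilon\ne I$ because $F_\varepsilon$ is not diagonal. Take $\Sigma_0'=\Sigma_0-\varepsilon\Sigma_1\succ0$ and $\Sigma_i'=\alpha_i'\Sigma_1+\beta_i'\Sigma_2$. ∎

### D. Proof of Corollary 1

Let $k_i$ be the component label of vertex $i$. Given $s$ and the labels, $y$ is Gaussian with
$$m=\sum_is_ia_{ik_i},\qquad C=\Sigma_0+\sum_is_i^2\Sigma_{ik_i}.$$
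Conditioning on each label vector shows that the $K$ variables $s_i^2\mathbb 1\{k_i=k\}$ satisfy no nontrivial affine relation. Hence $p=K\ge p'$, and Proposition 1 applies. The support of $m$ has affine dimension $K-1$, so the competitor also has $K$ affinely independent component means.

Fix a true label vector. Conditionally on it, $m$ has a density on an $(N-1)$-dimensional flat, and $C$ is a quadratic function of $m$. The competitor's pair lies on finitely many quadratic graphs over flats of this dimension. One of these graphs must have positive conditional probability. Its flat and its quadratic function then equal the true ones. Lemma 1 identifies the selected $N$ components and $\Sigma_0$.

All components therefore agree, and every true label vector selects one component from each competing vertex. Components of different true vertices must belong to different competing vertices. Both partitions have $N$ classes, so they coincide. Finally, $s_i>0$ almost surely, so the barycentric coordinates of $m$ relative to the $K$ means determine $s$ and the labels. This identifies $\rho$ and the mixture weights. ∎

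### E. Proof of Proposition 2

*Exactness.* Since $G_je_1=BX_j\mathbf 1$, Step 1 finds the range of $B$. Write $B=QB_0$, so that $b^\top B_0=\mathbf 1^\top$.

Put $X=\sum_jc_jX_j$. The map in Step 2 is
$$c\mapsto\Big(\mathbf 1^\top X\mathbf 1,\ \sum_{i\ge1}X_{ii}P\tilde\Sigma_iP+(\mathbf 1^\top X\mathbf 1)P\tilde\Sigma_0P\Big).$$
It has rank $N+1$, and its kernel is defined by $\mathbf 1^\top X\mathbf 1=0$ and $\operatorname{diag}X=0$. On this kernel, $Q^\top G(c)Q=B_0XB_0^\top$. Step 3 thus returns a basis of
$$\{B_0^{-\top}(\operatorname{Diag}(\lambda)+\alpha\mathbf 1\mathbf 1^\top)B_0^{-1}:\lambda\in\mathbb R^N,\ \alpha\in\mathbb R\}.$$
Let $\Lambda\in\mathbb R^{N\times(N+1)}$ collect the vectors $\lambda$ of this basis. It has rank $N$.

The vectors $\xi=B_0^{-1}u$ and $\xi'=B_0^{-1}u'$ are independent nondegenerate Gaussian vectors on $\mathbf 1^\perp$. Hence $L=B_0^{-\top}\operatorname{Diag}(\xi)\Lambda$, and likewise for $L'$. Therefore
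$$(LL'^\dagger)^\top=B_0\operatorname{Diag}(\xi_1/\xi_1',\dots,\xi_N/\xi_N')B_0^{-1}.$$
For $N\ge3$, any two coordinate functionals are linearly independent on $\mathbf 1^\perp$. The ratios are thus almost surely distinct, and Step 5 returns the columns of $B$.

*Stability.* Each map in Steps 1–3 has exactly the prescribed rank. By the formulas above, it factors into surjections followed by injections, whose norms and reciprocal least singular values are $\kappa^{O(1)}$. In Step 3 we restrict a surjection to the full preimage of a subspace, which does not reduce its least nonzero singular value. The same bounds hold for $\Lambda$, since the $F_a$ are orthonormal.

The covariance of $\xi$ on $\mathbf 1^\perp$ has eigenvalues in $[\kappa^{-2},\kappa^2]$. Any two of its coordinates have covariance at least $I/(3\kappa^2)$. Gaussian density and tail bounds show that, with probability at least $1-\eta$,
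$$|\xi_i'|,\ |\xi_i\xi_j'-\xi_j\xi_i'|\ge(\eta/\kappa)^{O(1)}\quad(i\ne j),\qquad\|\xi\|,\|\xi'\|\le(\kappa/\eta)^{O(1)}.$$
This bounds the least singular value of $L'$ and the eigenvalue gaps from below. The eigenvector matrix $B_0$ has condition number at most $\kappa^2$, and each unit eigenvector $w$ has $|b^\top w|\ge1/\kappa$.

Singular subspaces, full-rank pseudo-inverses and simple eigenvectors are locally Lipschitz. Their Lipschitz constants and reciprocal neighborhood radii are polynomial in the norms, condition numbers and reciprocal gaps just bounded [26]. The output does not depend on the orthonormal bases chosen, so we may align the perturbed bases with the exact ones. Composing a bounded number of these operations proves the claim. ∎

### F. Proof of Theorem 2

Put $m=A(s-\mathbb Es)$, $U=\operatorname{span}\{a_i-a_N\}$ and $\mathcal V=\operatorname{range}(V)$. Let $r$ be the minimum rank of the vertex covariances. Define
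$$\tau_i=s_i^2-\mathbb Es_i^2,\qquad q_i(\omega)=\omega^\top\Sigma_i\omega,$$
$$Y=\mathcal V\cap U^\perp,\qquad\mathcal R=U+\sum_{i=1}^N\Sigma_i\mathcal V.$$
Since $s\ge0$, the vector $\tau$ determines $s$. Its covariance is invertible by Assumption 2.

*Step 1: properties of a random probe.* Almost surely $V^\top A$ is affinely independent and $\dim Y=N$. By rotational invariance, $Y$ is uniformly distributed among the $N$-dimensional subspaces of $U^\perp$. We claim that, almost surely:

1. $\dim\mathcal R=N-1+Nk=n$;
2. the restriction of $q$ to $Y$ satisfies conclusions (a) and (b) of Lemma 2;
3. the restriction of $q$ to $\mathcal R^\perp$ satisfies conclusion (a).

The third claim follows from $r-2n\ge2N+1$. The first two are nonvanishing conditions on minors, so one example of each suffices.

For the first, choose the columns of $V$ successively. Let $E$ be the span obtained so far, starting with $U$. The vectors $w$ for which $\sum_ic_i\Sigma_iw\in E$ for some $c\ne0$ form a set of dimension at most $N-1+M-r+\dim E<M$. A vector outside this set adds $N$ dimensions.

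For the second, choose $w_1,\dots,w_N\in U^\perp$ that are mutually orthogonal for every $\Sigma_i$, $i\ge1$, and have linearly independent values $q(w_a)$. This can be done successively. The orthogonality constraints leave a subspace of codimension at most $N^2-1$, and no nontrivial combination of the $q_i$ vanishes on it. Now
$$q\Big(\sum_at_aw_a\Big)=\sum_at_a^2q(w_a).$$
The restricted forms are equivalent to $t_1^2,\dots,t_N^2$, which satisfy (a) and (b).

*Step 2: the vectors $\phi(\omega)$, $\omega\in\mathcal V$, span $\mathcal R$.* Let $E_\omega=\exp(\omega^\top m+\omega^\top C(s)\omega/2)$. Conditioning on $s$ gives
$$\phi(\omega)=\mathbb E[(m-\operatorname{Cov}(m)\omega)E_\omega]+\sum_i\mathbb E[\tau_iE_\omega]\Sigma_i\omega. \tag{8}$$
This lies in $\mathcal R$ when $\omega\in\mathcal V$.

Conversely, suppose $w$ is orthogonal to all these vectors. The even part of (8) on $Y$ gives
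$$\mathbb E[(w^\top m)e^{\tau^\top q(\omega)/2}]=0\qquad(\omega\in Y).$$
By (6) and Fact 2, $w^\top m=0$ almost surely. Hence $w\perp U$. With $\beta_i(\omega)=w^\top\Sigma_i\omega$, equation (8) now yields
$$\mathbb E\big[(\beta(\omega)^\top\tau)e^{\omega^\top m+\tau^\top q(\omega)/2}\big]=0\qquad(\omega\in\mathcal V). \tag{9}$$
On $Y$, the cubic term of (9) is $\tfrac12\beta^\top\operatorname{Cov}(\tau)q$. Conclusion (b) forces $\beta=0$ on $Y$.

For any $u\in\mathcal V$, apply (9) on $u+Y$. By (6) and Fact 2, $(\beta(u)^\top\tau)e^{u^\top m}=0$ almost surely, so $\beta(u)=0$. Thus $w\perp\mathcal R$.

Since $\phi$ is analytic, its values at $n$ independent Gaussian points of $\mathcal V$ almost surely form a basis of $\mathcal R$.

*Step 3: the inputs to Algorithm 1.* Let $\omega\in\mathcal R^\perp$. Given $s$, the variable $\omega^\top(y-\mu)$ is centered Gaussian. Its conditional covariance with $x$ is
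$$V^\top C(s)\omega=V^\top\Sigma_0\omega=V^\top\Gamma\omega.$$
Put $d=(0,V^\top\Gamma\omega)$. Tilting by $e^{\pm\omega^\top(y-\mu)}$ shifts the conditional mean of $\tilde x$ by $\pm d$ and preserves its covariance. Averaging the two signs gives
$$\mathbb E[\cosh(\omega^\top(y-\mu))(\tilde x\tilde x^\top-dd^\top)]=\mathcal G(X(\omega)),\qquad X(\omega)=\mathbb E[E_\omega ss^\top].$$

If $F\in\mathbb S^N$ is orthogonal to every $X(\omega)$, then (6) and Fact 2 give $s^\top Fs=0$ almost surely, so $F=0$. By analyticity, $X(\omega_1),\dots,X(\omega_J)$ almost surely span $\mathbb S^N$. The matrices $P\tilde\Sigma_iP$, $i\ge1$, are linearly independent because the $q_i$ are linearly independent on $Y$. Proposition 2 therefore applies. Finally,
$$\mathbb E[h_jy]=AX(\omega_j)\mathbf 1,\qquad B^\dagger G_je_1=X(\omega_j)\mathbf 1,$$
so the population version of Algorithm 2 returns $A$ up to column order.

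*Step 4: sampling error.* Every average in the algorithm is of a smooth function of $y$ and the parameters $(\mu,\Gamma,\omega)$. On compact parameter sets, this function and its parameter derivatives are bounded by $ce^{c\|y\|}$ for some $c$. This bound is square integrable because $y$ has Gaussian tails.

Chebyshev's inequality and the mean value theorem therefore give error $O_P(T^{-1/2})$ for each average, provided its parameters have error of that order. All other operations are locally Lipschitz, by the rank statements above and Proposition 2. Following the steps in order proves the rate.

For fixed random draws, the population quantities are continuous in $\theta$, and all rank and gap conditions are open. The moment bounds are locally uniform, so the rate is locally uniform as well. ∎

### G. Proof of Theorem 3

The three blocks of $y$ are conditionally independent given $s$. Thus $G_{ab}=\mathcal G(X_{ab})$, where, for a coefficient matrix $c$,
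$$\sum_{a,b}c_{ab}X_{ab}=\mathbb E[(s^\top B_1^\top cB_2s)ss^\top].$$
The map from $c$ to the symmetric part of $B_1^\top cB_2$ is onto $\mathbb S^N$, with least nonzero singular value at least $\kappa^{-2}$. The operator $F\mapsto\mathbb E[(s^\top Fs)ss^\top]$ has least eigenvalue $\gamma(\rho)$. Hence Proposition 2 applies with a parameter that is polynomial in $\kappa$.

Let $S=\mathbb E[ss^\top]$. Taking $F=(w\mathbf 1^\top+\mathbf 1w^\top)/2$ in Assumption 2 shows that $S\succeq\gamma(\rho)I$. For $\ell\ne\ell'$ we have $R_{\ell\ell'}=B_\ell SB_{\ell'}^\top$. This proves (5) and shows that its pseudo-inverses have polynomially bounded norms.

By conditional independence and the fourth-moment bound, every entry being averaged has variance $\kappa^{O(1)}$. Chebyshev's inequality bounds all input errors by $\kappa^{O(1)}/\sqrt{\eta T}$ with probability at least $1-\eta/2$. Applying Proposition 2 with failure probability $\eta/2$, and then (5), completes the proof. ∎

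### H. Proof of Proposition 3

Put $d=N-1$. A uniform point of the simplex can be written as $a_1+r(\xi-a_1)$. Here $\xi$ is uniform on the opposite facet, and $r$ is independent of it with density $w(r)=dr^{d-1}$ on $[0,1]$. Let $k=\lceil\log T\rceil$ and $\varepsilon=c_2/k^2$, where $c_2\le1$ is a small positive constant.

The first model has uniform weights and vertices $a_1+(1+\varepsilon)(a_i-a_1)$. In the representation above, its radial density is $(1+\varepsilon)^{-d}w$ on $[0,1+\varepsilon]$.

The second model has vertex matrix $A$ and radial density $(1+\varepsilon)^{-d}(w+f)$ on $[0,1]$, where
$$f(r)=\mathbb 1_{[1/2,1]}(r)\sum_{j=0}^kL_j(r)\int_1^{1+\varepsilon}w(t)L_j(t)\,dt.$$
The $L_j$ are the orthonormal Legendre polynomials on $[1/2,1]$. By construction, the two radial densities have equal moments of degrees $0,\dots,k$.

The standard Legendre polynomials satisfy $|P_j|\le1$ on $[-1,1]$ and $P_j(1+t)\le e^{j\sqrt{2t}}$ for $t\ge0$. Hence $|L_j|\le e^3\sqrt{4j+2}$ on $[1/2,1+\varepsilon]$, and $\|f\|_\infty=O_d(\varepsilon k^2)$. For small $c_2$, the second model therefore has a latent density between $1/2$ and $3/2$ times the uniform density.

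Center both noise-free signals at $a_1$ and call them $x,x'$. They have equal moments through degree $k$, and their norms are bounded by a constant $R$. Let $p,p'$ be their densities after adding noise, and let $\varphi_\sigma$ be the noise density. The Cauchy–Schwarz inequality and a Gaussian integral give
$$\|p-p'\|_1^2\le\int\frac{(p-p')^2}{\varphi_\sigma}=\sum_{j\ge0}\frac{\|\mathbb Ex^{\otimes j}-\mathbb Ex'^{\otimes j}\|^2}{\sigma^{2j}j!}\le4\sum_{j>k}\frac{(R/\sigma)^{2j}}{j!}=o(T^{-2}).$$
The distributions of $T$ observations thus have total variation distance $o(1)$. The two vertex matrices are separated by a constant multiple of $\varepsilon$, even after permutation. Any estimator must err by at least half this separation with probability at least $1/2-o(1)$ under one of the two models. ∎

## References

[1] R. Wu, W.-K. Ma, Y. Li, A. M.-C. So, and N. D. Sidiropoulos, "Probabilistic simplex component analysis," arXiv:2103.10027, 2021.

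[2] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization—provably," *SIAM J. Comput.*, 2016.

[3] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi, and A. Ambikapathi, "Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case," *IEEE Trans. Geosci. Remote Sens.*, 2015.

[4] X. Fu, W.-K. Ma, K. Huang, and N. D. Sidiropoulos, "Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain," *IEEE Trans. Signal Process.*, 2015.

[5] G. Barbarino, N. Gillis, and S. Saha, "Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition," arXiv:2511.04291, 2025.

[6] M. Yurochkin, A. Guha, Y. Sun, and X. Nguyen, "Dirichlet simplex nest and geometric inference," *Proc. ICML*, 2019.

[7] S. A. H. Saberi, A. Najafi, A. Motahari, and B. Khalaj, "Fundamental limits of learning high-dimensional simplices in noisy regimes," arXiv:2506.10101, 2025.

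[8] J. Li, Y. Guo, and Z. Zeng, "Scalable minimum-volume simplex estimation with non-asymptotic analysis," arXiv:2609.25576, 2026.

[9] R. A. Borsoi et al., "Spectral variability in hyperspectral data unmixing: A comprehensive review," arXiv:2001.07307, 2020.

[10] D. Stein, "Application of the normal compositional model to the analysis of hyperspectral imagery," *IEEE Workshop on Advances in Techniques for Analysis of Remotely Sensed Data*, 2003.

[11] A. Halimi, N. Dobigeon, and J.-Y. Tourneret, "Unsupervised unmixing of hyperspectral images accounting for endmember variability," *IEEE Trans. Image Process.*, 2015.

[12] X. Du, A. Zare, P. Gader, and D. Dranishnikov, "Spatial and spectral unmixing using the beta compositional model," *IEEE J. Sel. Topics Appl. Earth Observ. Remote Sens.*, 2014.

[13] Y. Zhou, A. Rangarajan, and P. D. Gader, "A Gaussian mixture model representation of endmember variability in hyperspectral unmixing," arXiv:1710.00075, 2017.

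[14] Y. Li, X. Fu, J. Liu, and W.-K. Ma, "Hyperspectral unmixing under endmember variability: A variational inference framework," arXiv:2407.14899, 2024.

[15] G. Patanè, S. Greven, and A. Menafoglio, "Random mixtures in Bayes Hilbert spaces," arXiv:2609.03523, 2026.

[16] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, 2001.

[17] H. Teicher, "On the mixture of distributions," *Ann. Math. Statist.*, 1960.

[18] C. Bruni and G. Koch, "Identifiability of continuous mixtures of unknown Gaussian distributions," *Ann. Probab.*, 1985.

[19] T. Ananyan and M. Hochster, "Small subalgebras of polynomial rings and Stillman's conjecture," *J. Amer. Math. Soc.*, 2020.

[20] S. E. Leurgans, R. T. Ross, and R. B. Abel, "A decomposition for three-way arrays," *SIAM J. Matrix Anal. Appl.*, 1993.

[21] E. S. Allman, C. Matias, and J. A. Rhodes, "Identifiability of parameters in latent structure models with many observed variables," *Ann. Statist.*, 2009.

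[22] G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny, and K.-R. Müller, "In search of non-Gaussian components of a high-dimensional distribution," *J. Mach. Learn. Res.*, 2006.

[23] R. Ge, Q. Huang, and S. M. Kakade, "Learning mixtures of Gaussians in high dimensions," *Proc. STOC*, 2015.

[24] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, 2020.

[25] D. Eisenbud, *Commutative Algebra with a View Toward Algebraic Geometry*. Springer, 1995.

[26] G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*. Academic Press, 1990.
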